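\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tV}{\widetilde{\mathcal{V}}}
\newcommand{\tO}{\widetilde{O}}

\title{Coarsening and fast computation of splines on weighted graphs, up to the biharmonic order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a randomized algorithm for the interpolating splines associated with $L^\alpha$, where $L$ is the Laplacian of a weighted graph with $m$ edges and $0<\alpha\le 2$ is real. The interpolation nodes are arbitrary. The algorithm uses $m\sqrt{\vartheta}$ arithmetic operations, up to a factor polylogarithmic in $m$, the range of the weights, and the accuracy. For the unnormalized Laplacian, $\vartheta$ is the ratio of the largest to the average number of neighbors, whatever the weights. For the normalized Laplacian, it is at most the ratio of the average to the smallest weight. The algorithm rests on a coarsening theorem for the Gram matrix of the harmonic Lagrange functions, which is optimal up to logarithms. A smaller power of $\vartheta$ at $\alpha=2$ would improve on conjugate gradients for general sparse linear systems.
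\end{abstract}

\section{Introduction}

A spline on a graph extends data from a set of nodes to all vertices by minimizing the energy $\langle u,L^\alpha u\rangle$. Such interpolants were studied by Pesenson \cite{pes}, with a shifted Laplacian, and by Ward, Narcowich and Ward \cite{wnw}. The same linear systems arise in semi-supervised learning \cite{zb} and in Mat\'ern regression on graphs \cite{bor}.

The aim of \cite{wnw} was a computationally efficient theory of these splines. There it is shown that, for $\alpha=2$ and sufficiently dense nodes, the Lagrange functions decay exponentially, and it is conjectured that cheap local versions can replace them, as they do on the sphere \cite{fhnww}. Fuselier and Ward \cite{fw} constructed such local bases, again for dense nodes. The constants in this approach deteriorate when the nodes leave large holes. Moreover, on a general graph a ball of logarithmic radius may contain every vertex.

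Our purpose is to obtain the computational goal without any assumption on the nodes. For $\alpha=1$ this was achieved by Spielman and Teng \cite{st}, since the system is then diagonally dominant. That property is lost for $\alpha>1$. Two Laplacian solves do not settle $\alpha=2$ either, because a principal submatrix of $L^2$ is not the square of a submatrix of $L$. Fast methods for plates and for Euclidean splines \cite{zx,go} rely on geometry. Several other small enlargements of the class of Laplacian systems are as hard as general linear systems \cite{kz}. We know of no published nearly linear bound for arbitrary nodes and any $\alpha>1$.

Our main result, Theorem~\ref{thm:main}, covers every real $\alpha\in(0,2]$, as well as shifted Laplacians and smoothing splines. The cost is nearly linear in two broad cases, provided that the weights are polynomially bounded:
\begin{enumerate}[i)]
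\item the unnormalized Laplacian of a graph of bounded degree, with no further condition on the weights;
\item the normalized Laplacian of any graph with comparable weights.
\end{enumerate}
The bound counts exact arithmetic operations, and its logarithmic factors are large.

The main step is Theorem~\ref{thm:coarse}. It replaces a graph by one about $k$ times smaller, while distorting the relevant Gram matrix by a factor of about $k$. Spectral sparsification \cite{ss} controls the energy of a harmonic function, whereas we must control its $\ell_2$ norm. We do so with a sparsifier whose harmonic functions are exactly unbiased, and with two weighted inequalities that need no geometric hypothesis.

The paper is organized as follows. We finish this section with notation and the published tools that we use. Section~\ref{sec:harm} reduces the biharmonic problem to a Gram matrix and proves the weighted inequalities. Sections~\ref{sec:sparse} and~\ref{sec:coarse} treat sparsification and coarsening. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:ex} gives examples and limitations, and Section~\ref{sec:disc} lists open questions. Two sampling procedures are given in the appendix.

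\subsection{Setting}

Let $\mathcal G$ be a finite connected weighted graph with vertex set $\cV$ and $m\ge1$ edges. Let $A$ be its adjacency matrix, $D$ the diagonal matrix of row sums, and $\deg(v)$ the \emph{number} of edges at $v$. We give each vertex a mass $\mu_v>0$, write $\mu$ also for the diagonal matrix of masses, and set
\begin{equation}
L=\mu^{-1/2}(D-A)\mu^{-1/2},
\qquad
\vartheta=\frac{(2m)^{-1}\sum_v\mu_v}{\min_v \mu_v/\deg(v)}\ \ge 1 .
\end{equation}
The choice $\mu=I$ gives the unnormalized Laplacian, and $\vartheta$ is then the ratio of the largest to the average value of $\deg$. The choice $\mu=D$ gives the normalized Laplacian of \cite{wnw}, and $\vartheta$ is then at most the ratio of the average to the smallest weight.

Let $\tV\subset\cV$ be the set of nodes and $\cU=\cV\setminus\tV$. For $\sigma\ge0$ and nonempty $\tV$, the spline $s_F$ minimizes $\langle u,(L+\sigma)^\alpha u\rangle$ subject to $u=F$ on $\tV$. For $\sigma=0$ and $\mu=D$ this is the kernel interpolant of \cite{wnw}, by the variational characterization proved there.

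We assume that all nonzero weights, masses and parameters lie in $[1/W,W]$, and we let $\varepsilon\in(0,1)$ be the desired accuracy. Put $\Xi=mW/\varepsilon$, which we may take to exceed a large constant, and $\ell=\log\Xi$. A quantity is \emph{polynomial} if it is $\Xi^{O(1)}$. It is \emph{negligible} if it can be made smaller than any prescribed power of $1/\Xi$ by adjusting constants. The symbol $\tO$ hides powers of $\ell$, and $\lesssim$ hides constants. Time means the number of operations on real numbers.

Every positive definite matrix below has polynomial norm and inverse norm. Negligible errors in its entries therefore change its quadratic form by a negligible relative amount, and we do not track them. Each randomized step is allowed a negligible probability of failure.

\subsection{Background: Solvers and concentration}

\begin{enumerate}[(T1)]
\item The inverse of a positive definite, diagonally dominant matrix with $m$ nonzero entries can be applied in time $\tO(m)$, by a symmetric linear operator with negligible error \cite{st}.
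\item If $\kappa^{-1}B^{-1}\preceq Z\preceq B^{-1}$, then $O(\sqrt\kappa\log(2/\eta))$ steps of Chebyshev iteration, each applying $B$ and $Z$, give a symmetric operator between $(1-\eta)B^{-1}$ and $(1+\eta)B^{-1}$ \cite{st}.
\item From $O(\ell)$ products of $\Phi^T$ with random vectors one obtains points in $\mathbb R^{O(\ell)}$ whose norms and distances match those of the columns of $\Phi$ to any fixed relative accuracy. This is the Johnson--Lindenstrauss lemma, used as in \cite{ss}.
\item Let $Y^t$ be a martingale of $d_1\times d_2$ matrices with increments $X_t$ of norm at most $\rho$. If $\sum_t\mathbb E_{t-1}X_tX_t^T$ and $\sum_t\mathbb E_{t-1}X_t^TX_t$ have norm at most $s^2$, then \cite{tr1}
\[
\mathbb P\Big(\max_t\norm{Y^t-Y^0}\ge\eta\Big)\le(d_1+d_2)\exp\Big(-\frac{\eta^2/2}{s^2+\rho\eta/3}\Big).
\]
We also use the matrix Chernoff bound \cite{tr2}. A sum of independent positive semi-definite matrices of polynomial size, with total mean $I$ and summands of norm at most $1/(C\ell)$, lies between $0.9I$ and $1.1I$ except with negligible probability.
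\item Let $\pi$ give each spanning tree of a graph with $m$ edges a probability proportional to the product of its weights. Then $\pi$ can be sampled in time $\tO(m)$ with negligible error in total variation \cite{alovv}. For every law $\varrho$ on spanning trees, the edge marginals satisfy $\sum_e\varrho_e\log(\varrho_e/\pi_e)\le\mathrm{KL}(\varrho\,\|\,\pi)$, where KL is relative entropy \cite{cgm,ajkpv}.
\end{enumerate}

\section{Harmonic Lagrange functions}
\label{sec:harm}

A \emph{network} $\cN=(V,c,S,\mu)$ is a finite graph with conductances $c_e>0$, a nonempty set $S$ of nodes, and positive masses. Parallel edges are allowed. Every vertex of $U=V\setminus S$ must be joined to $S$ by a path. Edges with both ends in $S$ play no role and are always discarded. For an edge or pair $e=ab$, with a fixed orientation, we write
\[
\nabla_ef=f(a)-f(b),\qquad
\cE(f,g)=\sum_ec_e\nabla_ef\,\nabla_eg=\langle f,Kg\rangle,\qquad
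\norm{f}_\mu^2=\sum_{v\in V}\mu_vf(v)^2 .
\]
The harmonic Lagrange function $h_s$, $s\in S$, is $1$ at $s$, is $0$ at the other nodes, and satisfies $Kh_s=0$ on $U$. We put $Hy=\sum_sy_sh_s$ and define the Gram matrix $M$ by
\begin{equation}
\langle y,My\rangle=\norm{Hy}_\mu^2 .
\end{equation}
The following reduction is a graph form of the method of Glowinski and Pironneau \cite{gp}.

\begin{proposition}\label{prop:gp}
Let $H_U$ consist of the rows of $H$ indexed by $U$. Then
\[
\big((K\mu^{-1}K)_{UU}\big)^{-1}
=K_{UU}^{-1}\big(\mu_U-\mu_UH_UM^{-1}H_U^T\mu_U\big)K_{UU}^{-1}.
\]
\end{proposition}
\begin{proof}
Since $K_{US}=-K_{UU}H_U$, we have $(K\mu^{-1}K)_{UU}=K_{UU}(\mu_U^{-1}+H_U\mu_S^{-1}H_U^T)K_{UU}$. Now apply the Woodbury identity, noting that $M=\mu_S+H_U^T\mu_UH_U$.
\end{proof}

\subsection{Balanced networks}

Let $G_x$ be the $x$th column of $K_{UU}^{-1}$, extended by zero, with $G_x=0$ for $x\in S$. Set
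\[
G_{ab}=G_a-G_b,\qquad R_{ab}=\nabla_{ab}G_{ab},\qquad R(v)=G_v(v).
\]
Thus $R_{ab}$ is the effective resistance when $S$ is identified to a point. We use the following standard facts \cite{lp}.
\begin{itemize}
\item $R_{ab}$ is the maximum of $(\nabla_{ab}f)^2/\cE(f,f)$ over $f$ vanishing on $S$. In particular, $R(a)$ and $R_{ab}$ are at least $1/K_{aa}$ for $a\in U$ and $b\ne a$.
\item $\sqrt{R_{ab}}$ is a Euclidean distance, and $|\sqrt{R(a)}-\sqrt{R(b)}|\le\sqrt{R_{ab}}$.
\item $0\le G_x(v)\le R(v)$, and hence $G_{ab}(a)\ge0\ge G_{ab}(b)$.
\item $c_eR_e$ is the probability that $e$ belongs to the random spanning tree of the graph with $S$ identified. We call this tree the \emph{random forest}. In particular $\sum_ec_eR_e=|U|$.
\end{itemize}
All of our networks have polynomially many edges and polynomial $\mu_v$, $K_{vv}$ and $R(v)$.

\begin{definition}
The \emph{forest degree} of $v$ is $\delta(v)=\sum_{e\ni v}c_eR_e$. A network is \emph{balanced} if $\mu_v\ge\max\{1,\delta(v)\}$ for all $v\in V$. Its \emph{size} is $N=\sum_{v\in U}\mu_v$.
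\end{definition}

Since $\delta(v)\le\deg(v)$, masses $\mu_v\ge\max\{1,\deg(v)\}$ are balanced for all conductances.

\subsection{Weighted estimates}

In this subsection the network is balanced. Let $T=\sum_{x\in U}\mu_xG_x$, so that $KT=\mu$ on $U$ and $T\ge R$. For a pair $ab$ we define
\[
\omega_{ab}=R(a)+R(b),\qquad \theta_{ab}=T(a)+T(b).
\]
On every edge, $\theta_e\ge\omega_e$ and $1/\omega_e$ is polynomial.

\begin{lemma}\label{lem:basic}
If $f$ vanishes on $S$ and $\gamma>0$, then
\begin{equation}\label{eq:log}
\sum_{e=ab}\frac{c_e(\nabla_ef)^2}{\gamma+|f(a)|+|f(b)|}
\le\norm{Kf}_{\ell_1(U)}\log\big(1+\norm{f}_\infty/\gamma\big).
\end{equation}
Moreover, for every edge $e'$,
\begin{equation}\label{eq:tors}
\sum_ec_e\theta_e(\nabla_eG_{e'})^2\le2\theta_{e'}R_{e'},
\qquad
\sum_{s\in S}\sum_ec_e\theta_e(\nabla_eh_s)^2\le N .
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi=\operatorname{sign}(f)\log(1+|f|/\gamma)$. By the mean value theorem, the left side of \eqref{eq:log} is at most $\cE(f,\phi)=\sum_U\phi\,Kf$.

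For \eqref{eq:tors} we use an identity that holds edge by edge:
\[
\sum_ec_e\theta_e(\nabla_ef)^2=2\cE(f,Tf)-\cE(f^2,T).
\]
If $f=G_{ab}$, then $\cE(f^2,T)=\norm f_\mu^2\ge0$ and $\cE(f,Tf)=T(a)f(a)-T(b)f(b)\le\theta_{ab}R_{ab}$. If $f=h_s$, then $\cE(f,Tf)=\cE(f,T)=0$ and $f^2-f$ vanishes on $S$. The right side is then $\sum_U\mu_xh_s(x)(1-h_s(x))$. We sum over $s$ and use $\sum_sh_s=1$.
\end{proof}

To follow the effect of changing conductances, we allow a current $\beta_e$ to be injected along each edge. Define
\begin{equation}
\cS(y,\beta)=Hy+\sum_e\beta_eG_e,
\qquad \cS_e=\nabla_e\cS .
\end{equation}
Inputs and outputs carry the Hilbert norms
\begin{equation}
\norm{(y,\beta)}^2=\norm{Hy}_\mu^2+\sum_e\frac{\theta_e\beta_e^2}{c_e},
\qquad
\norm f_*^2=\norm f_\mu^2+\sum_ec_e\omega_e(\nabla_ef)^2 .
\end{equation}
The norms of $\cS$ and of the functionals $\cS_e$ refer to these. The \emph{sensitivity} of a pair is
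\begin{equation}\label{eq:tau}
\tau_{ab}=R_{ab}+\big(\nabla_{ab}\sqrt T\big)^2+\frac{\norm{G_{ab}}_\mu^2}{\omega_{ab}}+\theta_{ab}\sum_{s\in S}(\nabla_{ab}h_s)^2 ,
\end{equation}
with $\tau_{ab}=0$ if $a,b\in S$.

\begin{lemma}\label{lem:est}
In a balanced network of size $N$, the following hold for every edge $e$.
\begin{enumerate}[(a)]
\item $\omega_e(\nabla_ef)^2\lesssim R_e\norm f_*^2$ for all $f$.
\item $(\nabla_ef)^2\le2\theta_eR_e\sum_{e'}c_{e'}\theta_{e'}^{-1}(\nabla_{e'}f)^2$ for all $f$ vanishing on $S$.
\item $\norm\cS\lesssim\sqrt\ell$.
\item $R_e+\omega_e^{-1}\norm{G_e}_*^2+\theta_e\norm{\cS_e}^2\lesssim\ell\,\tau_e$.
\item $\sum_{e'}c_{e'}\tau_{e'}\lesssim\ell N$.
\end{enumerate}
\end{lemma}
\begin{proof}
A bar denotes the average over the two ends of an edge. Let $\psi=\sqrt R$. Since $(\nabla_e\psi)^2\le R_e$ and $\mu\ge\delta$,
\begin{equation}\label{eq:bal}
\sum_ec_e\bar f^{\,2}(\nabla_e\psi)^2\le\tfrac12\norm f_\mu^2 .
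\end{equation}

(a) We have $\nabla_e(\psi f)=\bar\psi\nabla_ef+\bar f\nabla_e\psi$ and $\omega_e/4\le\bar\psi^2\le\omega_e/2$. Hence $\cE(\psi f,\psi f)\le\norm f_*^2$. As $\psi f$ vanishes on $S$, this gives $(\nabla_e(\psi f))^2\le R_e\norm f_*^2$. Also $(\bar f\nabla_e\psi)^2\le R_e\norm f_\mu^2$, because $\mu\ge1$. The same product formula now yields (a).

(b) Apply the Cauchy--Schwarz inequality and \eqref{eq:tors} to $\nabla_ef=\cE(f,G_e)$.

(c) The value of $\sum_e\beta_eG_e$ at $x$ is $\sum_e\beta_e\nabla_eG_x$. We use Cauchy--Schwarz and \eqref{eq:log}, with $\gamma=\min_e\omega_e/N$, to get
\begin{equation}\label{eq:rellich}
\Big\lVert\sum_e\beta_eG_e\Big\rVert_\mu^2
\lesssim\ell\sum_{x\in U}\mu_x\sum_{e=ab}\frac{\beta_e^2}{c_e}\big(\gamma+G_x(a)+G_x(b)\big)
\le2\ell\sum_e\frac{\theta_e\beta_e^2}{c_e}.
\end{equation}
Next, for any $f$ let $P^2=\sum_ec_e\omega_e(\nabla_ef)^2$. Write $\nabla_e(Rf)=\frac12\omega_e\nabla_ef+r_e$, where $r_e=\bar f\nabla_eR$. Since $(\nabla_eR)^2\le2\omega_e(\nabla_e\psi)^2$, \eqref{eq:bal} gives $\sum_ec_er_e^2/\omega_e\le\norm f_\mu^2$. We obtain the Caccioppoli inequality
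\begin{equation}\label{eq:cacc}
P^2\le4\cE(f,Rf)+4\norm f_\mu^2 .
\end{equation}
If $f=\cS(y,\beta)$, then $\omega\le\theta$ gives
\[
\cE(f,Rf)=\sum_e\beta_e\nabla_e(Rf)\le\norm{(0,\beta)}\big(\tfrac12P+\norm f_\mu\big).
\]
So $P\lesssim\norm f_\mu+\norm{(0,\beta)}$, and (c) follows from \eqref{eq:rellich}.

(d) Let $e=ab$ and $f=G_e$. Then $\cE(f,Rf)=R(a)f(a)-R(b)f(b)\le\omega_eR_e$. By \eqref{eq:cacc}, $\norm{G_e}_*^2\lesssim\omega_e\tau_e$. Since $\norm{Hy}_\mu\ge\norm y_2$,
\[
\norm{\cS_e}^2\le\sum_s(\nabla_eh_s)^2+\sum_{e'}c_{e'}\theta_{e'}^{-1}(\nabla_{e'}f)^2 .
\]
Let $\kappa$ be the larger of $|f(a)|/T(a)$ and $|f(b)|/T(b)$, with $0/0=0$. The maximum principle gives $|f|\le\kappa T$ everywhere. By \eqref{eq:log} with $\gamma=\kappa\min\theta$, the last sum is $O(\ell\kappa)$. If $T(a)$ and $T(b)$ are within a factor $2$, then $\theta_e\kappa\le3R_e$. Otherwise we use $\kappa\le1$, which follows from $T\ge R$, together with $\theta_e\lesssim(\nabla_e\sqrt T)^2$. In both cases $\theta_e\kappa\lesssim\tau_e$.

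(e) The first term of \eqref{eq:tau} contributes $|U|\le N$, and the last contributes at most $N$ by \eqref{eq:tors}. The second is at most $(\nabla_eT)^2/\theta_e$, so it contributes $O(\ell N)$ by \eqref{eq:log} with $f=T$. The third contributes $\sum_{x\in U}\mu_x\sum_ec_e(\nabla_eG_x)^2/\omega_e$. This is $O(\ell N)$ by \eqref{eq:log}, because $G_x\le R$.
\end{proof}

\section{Unbiased sparsification}
\label{sec:sparse}

Independent sampling of edges is unbiased for $K$, but not for $H$. Adding a random forest removes the bias. This is an instance of volume-rescaled sampling \cite{dwh}. The use of martingales obtained by revealing a random spanning tree in random order is due to Schild \cite{sch} and to Li and Schild \cite{ls}. Lemma~\ref{lem:est} is what allows us to control such a martingale in the norm $\norm\cdot_\mu$.

\begin{proposition}\label{prop:sparse}
Let $\Lambda=C\ell^4$ with $C$ sufficiently large. Suppose that a balanced network satisfies $c_e\tau_e\le p/\Lambda$ for all edges, where $0<p\le1/2$. Keep the edges of a random forest, and keep each other edge independently with probability $p$. Give each kept edge the conductance $c_e/p$. Except with negligible probability, the new network satisfies
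\begin{equation}\label{eq:sparse}
\norm{(\widetilde H-H)y}_\mu\le\tfrac12\norm{Hy}_\mu\quad\text{for all }y,
\end{equation}
as well as $\frac12K_{UU}\preceq\widetilde K_{UU}\preceq2K_{UU}$ and $\widetilde\delta\le6\mu$.
\end{proposition}
\begin{proof}
\emph{The martingale.} For conductances $c'$, let $Z(c')=\det K(c')_{UU}$. This is the sum over forests of the products of their conductances, so it is affine in each $c'_e$. Under the law $\mathbb P_0$, let the $c'_e$ be independent, equal to $c_e/p$ with probability $p$ and to $0$ otherwise. Summing over the forests inside a given kept set shows that our sample has the law $\mathbb P_0(c')Z(c')/Z(c)$.

We reveal the edges in a uniformly random order. Let $c^t$ have the sampled values on the first $t$ edges and the original values on the others. Since $Z$ is affine in each variable, the revealed values have density $Z(c^t)/Z(c)$ with respect to $\mathbb P_0$. Define $G_e^t$, $\cS^t$ and $\cS_e^t$ using $c^t$. All norms, and the numbers $R_e,\omega_e,\theta_e$, remain those of the original network.

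Suppose that $e$ is revealed next, and let $r=\nabla_eG_e^t$. A change $x$ in its conductance multiplies $Z$ by $1+xr$. Hence $x=c_e(1/p-1)$ with probability $p(1+xr)$, and $x=-c_e$ with probability $(1-p)(1-c_er)$. By the Sherman--Morrison formula, each of the functions $f=G_{e'}^t$ and $f=\cS^t(y,\beta)$ becomes
\begin{equation}\label{eq:update}
f-\xi\,(\nabla_ef)\,G_e^t,\qquad \xi=\frac{x}{1+xr}.
\end{equation}
If $c_er\le1/2$, a direct computation gives
\begin{equation}\label{eq:xi}
\mathbb E\xi=0,\qquad\mathbb E\xi^2\le c_e^2/p,\qquad|\xi|\le2c_e/p .
\end{equation}

\emph{Stopping.} By Lemma~\ref{lem:est}(c), we can fix $\eta\le1$ of order $\ell^{-1/2}$ with $\eta\norm\cS\le1/2$. Let $Y$ range over $\cS$, all $\cS_{e'}$, and all $G_{e'}$, the last with the norm $\norm\cdot_*$. We stop when $\norm{Y^t-Y^0}>\eta\norm{Y^0}$ for some $Y$. Put $\zeta=\ell/\Lambda$. Before stopping, Lemma~\ref{lem:est}(d) gives, for all $e$,
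\begin{equation}\label{eq:before}
R_e+\omega_e^{-1}\norm{G_e^t}_*^2+\theta_e\norm{\cS_e^t}^2\lesssim\zeta p/c_e .
\end{equation}
Lemma~\ref{lem:est}(a) with $f=G_e^t$ then shows that $c_er\lesssim\zeta p$. Thus \eqref{eq:xi} applies, and each stopped process is a martingale.

\emph{Increments.} By \eqref{eq:before} and Lemma~\ref{lem:est}(a),
\[
|\xi|\,|\nabla_ef|\,\norm{G_e^t}_*\lesssim\zeta\norm f_* .
\]
This bounds the increments of $G_{e'}$ and $\cS$. By symmetry of the Green's function, the increment of $\cS_{e'}$ is $-\xi(\nabla_eG_{e'}^t)\cS_e^t$. Lemma~\ref{lem:est}(b) gives $(\nabla_eG_{e'}^t)^2\le2\theta_eR_e\norm{\cS_{e'}^t}^2$. Using \eqref{eq:before} again, we find that every increment of every $Y$ has norm $O(\zeta\norm{Y^0})$.

\emph{Variances.} For every function $f$ and every linear functional $\phi$, \eqref{eq:before} gives
\begin{align}
\sum_e\frac{c_e^2}p\norm{G_e^t}_*^2(\nabla_ef)^2
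&\lesssim\zeta\sum_ec_e\omega_e(\nabla_ef)^2\le\zeta\norm f_*^2,\label{eq:v1}\\
\sum_e\frac{c_e^2}p\norm{\cS_e^t}^2\phi(G_e^t)^2
&\lesssim\zeta\sum_e\frac{c_e}{\theta_e}\phi(G_e^t)^2\le\zeta\norm{\phi\circ\cS^t}^2.\label{eq:v2}
\end{align}
For $G_{e'}$ we use \eqref{eq:v1} with $f=G_{e'}^t$. For $\cS_{e'}$ we use \eqref{eq:v2} with $\phi=\nabla_{e'}$. For $\cS$, the two inequalities bound the two variance matrices in (T4). When $j$ edges remain, each is revealed next with probability $1/j$, and $\sum1/j\lesssim\ell$. The total variance of each $Y$ is therefore $O(\ell\zeta\norm{Y^0}^2)$.

Since $\eta^2/(\ell\zeta)\gtrsim C\ell$, (T4) and a union bound show that stopping has negligible probability. Taking $\beta=0$ in the estimate for $\cS$ proves \eqref{eq:sparse}.

\emph{The other claims.} Before stopping, an edge is kept with conditional probability in $[p,1.1p]$. We can thus couple the kept set to lie between independent samples with these two rates. As $c_eR_e/p\le1/\Lambda$, the matrix Chernoff bound gives the estimate for $\widetilde K_{UU}$. Hence $\widetilde R_e\le2R_e$. The scalar Chernoff bound shows that the sum of $c_eR_e/p$ over the kept edges at $v$ is at most $2\delta(v)+1$. So $\widetilde\delta\le6\mu$.
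\end{proof}

\section{Coarsening}
\label{sec:coarse}

For $S\subset\cC\subset V$, let $h_v^{\cC}$ and $G_x^{\cC}$ be the harmonic Lagrange functions and Green's functions for the node set $\cC$. Eliminating the vertices outside $\cC$ gives the \emph{Schur network} on $\cC$, with conductances
\begin{equation}\label{eq:schur}
c^{\cC}_{ab}=\sum_uc_{au}h_b^{\cC}(u),\qquad a\ne b .
\end{equation}
We keep $S$ as its set of nodes. Its functions $h_s$ and $G_x$, and hence its resistances, are the restrictions of the original ones. The number $h_b^{\cC}(u)$ is the probability that a random walk from $u$ enters $\cC$ at $b$. So $h_b^{\cC}$ and $c_{ab}^{\cC}$ decrease as $\cC$ grows. We write $\cC+u$ for $\cC\cup\{u\}$.

\subsection{The coarse vertices}

For $v\in\cC$ let
\[
\nu_{\cC}(v)=\sum_{x\in U}\mu_xh_v^{\cC}(x),
\qquad
\delta_{\cC}(v)=\sum_{x\in\cC\setminus\{v\}}c_{xv}^{\cC}R_{xv}.
\]
These are the mass swept onto $v$ and the forest degree of $v$ in the Schur network. We need a small set $\cC$ for which both are bounded at every vertex. Such sets are related to the congestion reduction subsets of \cite{amv}.

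\begin{lemma}\label{lem:thin}
For all $\cC\supset\cC_0$ and $v\in\cC$, let $\phi_{\cC}(v)\ge0$ be nonincreasing in $\cC$, with $\sum_{v\in\cC}\phi_{\cC}(v)\le\Theta$. Suppose that one query returns, for every $u\notin\cC$, an estimate between $\phi_{\cC+u}(u)$ and $2\phi_{\cC+u}(u)+2$. For $t\ge4$, using $O(\ell^2)$ queries, we can find $\cC\supset\cC_0$ such that $|\cC\setminus\cC_0|\lesssim\ell\Theta/t$ and $\phi_{\cC+u}(u)\le t$ for all $u\notin\cC$.
\end{lemma}
\begin{proof}
Let $Y$ consist of the vertices outside the current set whose estimates have all exceeded $t$ so far. By monotonicity, the other vertices need no further attention. Form $\cC'$ by adding each vertex of $Y$ independently with probability $q=\min\{1,16\Theta/(t|Y|)\}$. Then
\[
q\sum_{u\in Y}\mathbb E\,\phi_{\cC'+u}(u)=\mathbb E\sum_{u\in Y\cap\cC'}\phi_{\cC'}(u)\le\Theta .
\]
A vertex stays in $Y$ only if it is not added and $\phi_{\cC'+u}(u)>t/4$. Thus the expected size of $Y$ falls by a factor $4$, while at most $16\Theta/t$ vertices are added in expectation. With probability at least $1/2$, $O(\ell)$ rounds empty $Y$ within the stated size bound. Otherwise we restart.
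\end{proof}

\begin{proposition}\label{prop:set}
Given a balanced network with $m$ edges and size $N$, and given $k\ge4$, we can find in time $\tO(m)$ a set $\cC\supset S$ with $|\cC\cap U|\lesssim\ell N/k$ such that
\[
\nu_{\cC}(v)\le2k\mu_v,\qquad\delta_{\cC}(v)\lesssim\ell^2\mu_v\qquad(v\in\cC).
\]
In addition, a random walk from any vertex visits $O(k\ell)$ distinct vertices before entering $\cC$, except with negligible probability.
\end{proposition}
\begin{proof}
We first add to $S$ each vertex of $U$ with probability $1/k$, repeating the trial if more than $2N/k$ are chosen. A fixed path with $j$ distinct vertices misses such a sample with probability at most $2e^{-j/k}$. Markov's inequality then gives the last claim, as in \cite{dggp}.

Next we apply Lemma~\ref{lem:thin} to $\nu$, with $\Theta=N$ and $t=k$. Let $X_0$ be the set of all vertices added so far, so that $|X_0|\lesssim\ell N/k$.

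For $X\subset\cC\cap U$ define
\[
\iota_{\cC}^X(v)=\sum_{x\in X\setminus\{v\}}c_{xv}^{\cC}\big(G_x(x)-G_x(v)\big).
\]
This is nonnegative and nonincreasing in $\cC$. For each $x\in\cC\cap U$, the summands add up to $1$ over $v$, by the equation for $G_x$ at $x$ in the Schur network. It follows that
\begin{equation}\label{eq:iota}
\sum_v\iota_{\cC}^X(v)=|X|,
\qquad
\delta_{\cC}(v)=\mathbf 1_U(v)+\iota_{\cC}^{\cC\cap U}(v).
\end{equation}
For $j=0,1,\dots$ we apply Lemma~\ref{lem:thin} to $\iota^{X_j}$, and we let $X_{j+1}$ be the set of new vertices. With $t$ a large multiple of $\ell$, we have $|X_{j+1}|\le|X_j|/2$. The process ends after $O(\ell)$ steps with $|\cC\cap U|\le2|X_0|$. By monotonicity and \eqref{eq:iota},
\begin{equation}\label{eq:outside}
\nu_{\cC+u}(u)\le k,\qquad\delta_{\cC+u}(u)\lesssim\ell^2\qquad(u\notin\cC).
\end{equation}

To implement the queries, let $g(u)=G_u^{\cC}(u)$. Then
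\begin{equation}\label{eq:add}
h_u^{\cC+u}=G_u^{\cC}/g(u),\qquad c_{xu}^{\cC+u}=h_x^{\cC}(u)/g(u).
\end{equation}
By (T1) and (T3), we can estimate all $g(u)$ and find points $z_v\in\mathbb R^{O(\ell)}$ with $|z_a-z_b|^2\approx R_{ab}$. One more solve gives all $\nu_{\cC+u}(u)$. The quantity $\sum_{x\in X}c_{xu}^{\cC+u}R_{xu}$ lies between $\iota_{\cC+u}^X(u)$ and $\iota_{\cC+u}^X(u)+1$. We estimate it for all $u$ by expanding the square in $\sum_{x\in X}h_x^{\cC}(u)|z_x-z_u|^2$, which takes $O(\ell)$ harmonic extensions.

It remains to pass from \eqref{eq:outside} to a vertex $v\in\cC$. The variational formula for resistance gives $g(u)\le R_{uv}$. Outside $\cC$ we have $h_v^{\cC}=\sum_{u\notin\cC}c_{uv}G_u^{\cC}$. Hence \eqref{eq:add} gives
\[
\nu_{\cC}(v)\le\mu_v+\sum_{u\notin\cC}c_{uv}\,g(u)\,\nu_{\cC+u}(u)\le\mu_v+k\delta(v).
\]
Similarly, from \eqref{eq:schur}, \eqref{eq:add} and $R_{xv}\le2R_{xu}+2R_{uv}$,
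\[
\delta_{\cC}(v)\le2\delta(v)+2\sum_{u\notin\cC}c_{uv}\,g(u)\,\delta_{\cC+u}(u)\lesssim\ell^2\delta(v).
\]
Since $\delta\le\mu$, the proof is complete.
\end{proof}

\subsection{The coarse network}

\begin{theorem}\label{thm:coarse}
Let $\cN$ be a balanced network with $m$ edges, size $N$ and no isolated nodes, and let $k\ge4$. In time $(m+N)(k\ell)^{O(1)}$, and with negligible probability of failure, we can construct a balanced network $\cN'$ with the same nodes, of size $N'\lesssim\ell N/k$ and with $O(\ell^5N')$ edges, such that
\begin{equation}\label{eq:coarse}
k^{-1}M\preceq M'\preceq C\ell^2M .
\end{equation}
The vertices of $\cN'$ are vertices of $\cN$, and outside $S$ the numbers $K_{vv}$ and $R(v)$ at most double.
\end{theorem}
\begin{proof}
Take $\cC$ from Proposition~\ref{prop:set}. We give the Schur network the masses
\[
\mu'_v=1+\delta_{\cC}(v)+k^{-1}\big(\nu_{\cC}(v)+\mu_v\mathbf 1_S(v)\big).
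\]
Here $\delta_{\cC}$ may be replaced by an overestimate within a factor $2$, computed as in the last proof. This network is balanced, and its size is $O(|\cC\cap U|+N/k)$.

Let $f=Hy$. Jensen's inequality gives $f(x)^2\le\sum_vh_v^{\cC}(x)f(v)^2$, and Proposition~\ref{prop:set} gives $\mu'\lesssim\ell^2\mu$ on $\cC$. Therefore
\begin{equation}\label{eq:jensen}
k^{-1}\norm f_\mu^2\le\sum_{v\in\cC}\mu'_vf(v)^2\lesssim\ell^2\norm f_\mu^2 .
\end{equation}
If $\cC=S$ we are done. Otherwise the Schur network may be dense, and we sparsify it without forming it.

Let $\tau$ be its sensitivity \eqref{eq:tau}, with the masses $\mu'$. Its functions $T$ and $R$, and sketches of the squared distances in \eqref{eq:tau}, can be computed in $\cN$ by (T1) and (T3). We round $R(a)$ and $R(b)$ in $\omega_{ab}$ to powers of $2$, so that $1/\omega_{ab}$ becomes a kernel of rank $O(\ell)$. We obtain an explicit symmetric kernel $\hat\tau$ of rank $O(\ell^2)$ with $\tau\le\hat\tau\lesssim\tau$. By Lemma~\ref{lem:est}(e),
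\[
1\le\Theta:=\sum_{\{a,b\}}c^{\cC}_{ab}\hat\tau_{ab}\lesssim\ell\sum_{v\in\cC\cap U}\mu'_v .
\]

Fix a negligible $\gamma$ with $1/\gamma$ polynomial. For the analysis, split each edge $ab$ into $\lceil c^{\cC}_{ab}\hat\tau_{ab}/\gamma\rceil$ equal parallel edges. This changes neither $H$ nor $\tau$. Proposition~\ref{prop:sparse} now applies with $p=\Lambda\gamma$. Let $\cN'$ be the resulting network, with masses $6\mu'$. It is balanced and has $O(\Lambda\Theta)$ edges. Estimate \eqref{eq:coarse} follows from \eqref{eq:sparse} and \eqref{eq:jensen}, and the last claim follows from the bounds on $\widetilde K_{UU}$.

To draw this sample, we need only $\tO(\Theta)$ uniformly random edges of the split network. This is clear for the independent part, and it is Lemma~\ref{lem:forest} for the forest. Except with negligible probability, these edges are distinct, and each comes from a pair that was split into at least $\gamma^{-1/2}$ pieces. Its conductance is then $\gamma/\hat\tau_{ab}$, with negligible relative error. Its endpoints have the law $c^{\cC}_{ab}\hat\tau_{ab}/\Theta$, with negligible error in total variation. Lemma~\ref{lem:pair} samples this law in time $(k\ell)^{O(1)}$ per edge.
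\end{proof}

\section{Computing splines}
\label{sec:main}

A distortion $k$ costs only $\sqrt k$ iterations, while the coarse network is about $k$ times smaller. We can therefore precondition recursively, as in \cite{st}.

\begin{proposition}\label{prop:solve}
For a balanced network with $m$ edges and size $N$, we can construct in time $\tO(m+N)$ a symmetric operator that equals the inverse of $(K\mu^{-1}K)_{UU}$ up to negligible error. It can be applied in time $\tO(m+N)$.
\end{proposition}
\begin{proof}
We apply Theorem~\ref{thm:coarse} repeatedly, with $k=C\ell^4$ and $C$ large, until no vertex remains outside $S$. Isolated nodes contribute a diagonal block to the Gram matrix, so we split them off at each step. This gives networks $\cN_0=\cN,\cN_1,\dots$ with
\[
N_j\le(C_1\ell/k)^jN,\qquad m_j\lesssim\ell^5N_j\quad(j\ge1).
\]
There are at most $\log_2N+1$ steps. Hence the numbers $K_{vv}$, $R(v)$ and $\mu_v$ remain polynomial with a fixed exponent.

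By (T1), $M_j$ can be applied in time $\tO(m_j)$. Let $t_j$ be the time needed to apply $M_j^{-1}$ within a factor $2$ by a symmetric operator. From \eqref{eq:coarse} and (T2),
\[
t_j\le C_2\ell\sqrt k\,\big(\tO(m_j)+t_{j+1}\big).
\]
We choose $C$ so that $C_2\ell\sqrt k\cdot C_1\ell/k\le1/2$. The resulting series is geometric, and $t_0=\tO(m+N)$. A further $O(\ell)$ iterations make the error in $M^{-1}$ negligible. Proposition~\ref{prop:gp} finishes the proof.
\end{proof}

Because this proposition permits arbitrary conductances, it also covers fractional orders. We realize $L^{\alpha/2}$ by attaching rescaled copies of the graph, in the spirit of the extension of Caffarelli and Silvestre \cite{cs}.

\begin{theorem}\label{thm:main}
Fix $0<\alpha\le2$. Let $\sigma\ge0$, let $Q$ be a nonnegative diagonal matrix, and let $\tV\subset\cV$ be arbitrary, with $\tV\neq\emptyset$ or $Q\ne0$. Suppose that the weights, the masses, and the nonzero values of $\sigma$ and $Q_{vv}$ lie in $[1/W,W]$. Set
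\[
B=\big((L+\sigma)^\alpha+Q\big)_{\cU\cU}.
\]
There is a randomized algorithm that, given $b$ and $\varepsilon\in(0,1)$, uses
\[
m\sqrt\vartheta\,\log^{O(1)}(2mW/\varepsilon)
\]
operations and, with probability at least $1-\varepsilon/m$, returns $x$ with $\norm{x-B^{-1}b}_2\le\varepsilon\norm b_2$.
\end{theorem}
\begin{proof}
Write $u=\mu^{1/2}g$ and $\Delta=\mu^{-1}(D-A)$. The operator $\Delta$ is self-adjoint for $\norm\cdot_\mu$. Its nonzero eigenvalues lie in $[s_1,s_J]$ for consecutive powers of two $s_1,\dots,s_J$, with $J\lesssim\ell$. Put
\[
\varphi(\lambda)=(\lambda+\sigma)^{\alpha/2},\qquad a_j=\varphi(s_j),\qquad
\hat\varphi(\lambda)=\sum_{j=1}^Ja_j\frac{\lambda}{\lambda+s_j}.
\]
The function $\varphi$ is nondecreasing, and $\varphi(\lambda)/\lambda$ is nonincreasing because $\alpha\le2$. Hence every term of the sum is at most $\varphi(\lambda)$. The term with $s_j\le\lambda<2s_j$ is at least $\varphi(\lambda)/4$. With $q_v=Q_{vv}+\sigma^\alpha$, it follows that
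\begin{equation}\label{eq:model}
\norm{\hat\varphi(\Delta)g+\sqrt q\,g}_\mu^2+\norm{\sqrt q\,g}_\mu^2
\end{equation}
is equivalent to $\langle u,((L+\sigma)^\alpha+Q)u\rangle$ within a factor $O(J^2)$.

We now build a network with $O(Jm)$ edges, in three steps.
\begin{enumerate}[i)]
\item Start with a base copy of $\cV$ that has no edges.
\item For each $j$, add a copy of $\mathcal G$ with its weights multiplied by $a_j/s_j$. Join each of its vertices $v$ to the base vertex $v$ with conductance $a_j\mu_v$.
\item If $q_v>0$, attach a pendant vertex to the base vertex $v$ with conductance $\mu_v\sqrt{q_v}$.
\end{enumerate}
The nodes are the pendant vertices and the base copy of $\tV$. Every vertex associated with $v$ has mass $\mu_v$. We denote these masses by $\hat\mu$ and the Laplacian of the network by $\hat K$.

Let $\hat g$ vanish on the nodes, and let it equal $g$ on the base and $g_j$ on copy $j$. On copy $j$, the function $\hat\mu^{-1}\hat K\hat g$ is
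\[
\rho_j=(a_j/s_j)\Delta g_j+a_j(g_j-g).
\]
Equivalently, $g_j=P_j(g+\rho_j/a_j)$, where $P_j=s_j(\Delta+s_j)^{-1}$ is a contraction. So the $\rho_j$ can be prescribed freely, and
\[
\langle\hat g,\hat K\hat\mu^{-1}\hat K\hat g\rangle
=\Big\lVert\hat\varphi(\Delta)g+\sqrt q\,g-\sum_jP_j\rho_j\Big\rVert_\mu^2
+\sum_j\norm{\rho_j}_\mu^2+\norm{\sqrt q\,g}_\mu^2 .
\]
The minimum over the $\rho_j$ lies between $1/(J+1)$ times \eqref{eq:model} and \eqref{eq:model} itself.

Finally we balance the masses. Let $\mu_0=\min_v\mu_v/\deg(v)$, and let $\mu^*=\hat\mu/(\vartheta\mu_0)+\widehat\deg$, where $\widehat\deg$ counts edges in the new network. Then
\[
\frac{\hat\mu}{\vartheta\mu_0}\le\mu^*\le(J+2)\frac{\hat\mu}{\mu_0}.
\]
With the masses $\mu^*$ the network is balanced. Its size is $O(Jm)$, since $\sum_v\mu_v=2m\vartheta\mu_0$.

Proposition~\ref{prop:solve} inverts its biharmonic matrix in time $\tO(m)$. The base block of that inverse is the inverse of the form obtained by minimizing over the copies. After conjugation by $\mu^{1/2}$, it is thus a preconditioner for $B$ with condition number $O(\vartheta J^4)$. By (T2), $\tO(\sqrt\vartheta)$ iterations suffice.

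Each iteration also multiplies by $B$. For $\alpha<2$, we apply $(L+\sigma)^{\alpha/2}$ with negligible error using $O(\ell^2)$ resolvents of $L$, by the exponentially convergent quadrature of \cite{bp}. Each resolvent costs $\tO(m)$ by (T1).
\end{proof}

\begin{corollary}\label{cor:spline}
Under the hypotheses of Theorem~\ref{thm:main}, with $Q=0$ and within the same bound, the spline $s_F$ can be evaluated at all vertices with error at most $\varepsilon\norm F_\infty$. In particular, this holds for any one Lagrange function.
\end{corollary}
\begin{proof}
The values of $s_F$ on $\cU$ solve $Bx=-((L+\sigma)^\alpha)_{\cU\tV}F$. Dividing $\varepsilon$ by a polynomial factor accounts for the norm of the right side.
\end{proof}

Smoothing splines correspond to $\tV=\emptyset$, with $Q$ supported on the observed vertices.

\section{Examples and limitations}
\label{sec:ex}

\subsection{Nearly linear cases}

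\begin{example}
The graphs proposed for machine learning in \cite{wnw} use the normalized Laplacian and have weights within a factor $2$, so $\vartheta\le2$. The decay estimate there also requires that no two unknown vertices be adjacent. Corollary~\ref{cor:spline} does not.
\end{example}

\begin{example}
For the unnormalized Laplacian of a graph of bounded degree, $\vartheta$ is bounded and the weights enter only through $\log W$. The same holds for a weighted complete graph on $n$ vertices, where the cost is $\tO(n^2)$.
\end{example}

\begin{example}
Let $\cU\subset\mathbb Z^d$ be finite and connected. Take the lattice edges that meet $\cU$, with $\mu=I$, and let their endpoints outside $\cU$ be the nodes. Then $(L^2)_{\cU\cU}$ is the discrete clamped plate operator, and $\vartheta\le2d$. For fixed $d$ it can be inverted in nearly linear time, whatever the shape of $\cU$.
\end{example}

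\subsection{Sharpness}

The trade-off in Theorem~\ref{thm:coarse} is optimal up to logarithms. Consider $n$ disjoint paths $s\,x\,s'$ with unit conductances, nodes $s,s'$ of mass $1$, and $\mu_x=2k$. The values of $M$ on $(1,1)$ and $(1,-1)$ have ratio $k+1$. They would be equal if $s$ and $s'$ were isolated. So a network whose Gram matrix is within a factor $k$ of $M$ has at least $n=N/(2k)$ edges.

The factor $\sqrt\vartheta$ is tied to general linear systems by a reduction in the spirit of \cite{kz}.

\begin{proposition}\label{prop:hard}
Let $P$ be an invertible $n\times n$ matrix with entries in $[-1,1]$, a bounded number of nonzero entries in each row and column, and $\norm{P^{-1}}\le\kappa$, where $\kappa\ge1$. There is a graph of bounded degree, with $O(n)$ edges and weights in $[1,O(\kappa^2)]$, that has the following property. For each $b$, one spline for its normalized Laplacian, with $\alpha=2$ and $\sigma=0$, yields $x$ with $\norm{Px-b}_2\le\frac14\norm b_2$.
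\end{proposition}
\begin{proof}
Introduce unknowns $z=(x^+,x^-)$ and the equations
\[
x_j^++x_j^-=0,\qquad
\sum_{j:P_{ij}\ne0}\Big(\frac{3+P_{ij}}2\,x_j^++\frac{3-P_{ij}}2\,x_j^-\Big)=b_i .
\]
Write them as $\hat Pz=\hat b$. The nonzero entries of $\hat P$ lie in $[1,2]$, and $z^*=(P^{-1}b,-P^{-1}b)$ is a solution. For any $z$, the vector $x=(x^+-x^-)/2$ satisfies $\norm{Px-b}_2\lesssim\norm{\hat Pz-\hat b}_2$.

For each row $i$, take two nodes $s_i,s_i'$ joined by an edge of weight $1$. Join the $s_i'$ in a path with unit weights. For each column $j$, take two unknown vertices $v_j,v_j'$ joined by an edge of weight $w=C\kappa^2$. Join $s_i$ to $v_j$ with weight $\hat P_{ij}$.

In terms of $g=D^{-1/2}u$ and $K=D-A$, the energy is $\sum_v(Kg)(v)^2/D_{vv}$. We prescribe $g(s_i)=0$ and $g(s_i')=-\hat b_i$. The terms at the $s_i'$ are then constant; let $E$ be the sum of the others. With $z_j=g(v_j)$ we have $Kg(s_i)=(\hat b-\hat Pz)_i$, so $\norm{\hat Pz-\hat b}_2^2\lesssim E$.

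Let $r_j=\sum_i\hat P_{ij}$, and consider the choice $g(v_j)=z_j^*$, $g(v_j')=(1+r_j/w)z_j^*$. Then $Kg$ vanishes at every $s_i$ and $v_j$, and $Kg(v_j')=r_jz_j^*$. The minimizer therefore has $E\lesssim\kappa^2\norm b_2^2/w$. We take $C$ large.
\end{proof}

These graphs have $\vartheta\lesssim\kappa^2$. With iterative refinement, Theorem~\ref{thm:main} thus solves $Px=b$ in time $\tO(n\kappa)$. This is the cost of conjugate gradients on the normal equations, whose dependence on $\kappa$ is optimal among methods that use only matrix--vector products \cite{dem}. Replacing $\sqrt\vartheta$ by $\vartheta^{1/2-c}$ would give $\tO(n\kappa^{1-2c})$ for all such systems. This is evidence of optimality, and not an unconditional lower bound.

\section{Discussion}
\label{sec:disc}

For $0<\alpha\le2$, bounded $\vartheta$ and polynomially bounded data, splines on graphs can be computed in nearly linear time, however the nodes are distributed. The argument does not use the decay of Lagrange functions, and it does not address the conjecture on local Lagrange functions in \cite{wnw}. The preconditioner uses only the monotonicity of $\varphi(\lambda)$ and $\varphi(\lambda)/\lambda$, so it also applies to other energies $\varphi(L)^2$, such as the energy $L^2+\sigma L$ of splines in tension.

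Several questions remain. Our method does not reach $\alpha>2$. Proposition~\ref{prop:hard} concerns the normalized Laplacian, and we do not know whether the dependence on the largest degree is needed for the unnormalized one. It would also be valuable to find a coarsening with small logarithmic factors and to analyze it in floating point arithmetic.

\appendix

\section{Sampling from the Schur network}

Sampling Schur networks by random walks, with repeated visits skipped, follows \cite{dggp}. We add a Doob transform in order to weight the endpoints.

\begin{lemma}\label{lem:pair}
In the proof of Theorem~\ref{thm:coarse}, after $\tO(m)$ preprocessing, independent pairs with the law $c^{\cC}_{ab}\hat\tau_{ab}/\Theta$ can be drawn in time $(k\ell)^{O(1)}$ each, with negligible error in total variation.
\end{lemma}
\begin{proof}
For $a\in\cC$ let $f_a=\sum_{b\in\cC}\hat\tau_{ab}h_b^{\cC}$. Since $\hat\tau$ has rank $O(\ell^2)$, each $f_a$ is a known combination of the same $O(\ell^2)$ harmonic extensions. We compute these extensions, along with their conductance-weighted partial sums along every adjacency list.

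Choose an oriented edge $au$, $a\in\cC$, with probability $c_{au}f_a(u)/(2\Theta)$. Run a random walk from $u$ until it enters $\cC$, at $b$ say, with its law reweighted by $\hat\tau_{ab}/f_a(u)$. By \eqref{eq:schur}, the unordered pair $\{a,b\}$ has the required law.

We generate only the first visits of this walk. Let $Y$ be the set visited so far, and let $z$ be its newest vertex. The next new vertex is $v\notin Y$ with probability
\[
\frac1{f_a(z)}\sum_{y\in Y}(K_{YY}^{-1})_{zy}\,c_{yv}\,f_a(v).
\]
We sample it in time $(|Y|\ell)^{O(1)}$, by inverting $K_{YY}$ and searching the partial sums with the terms $v\in Y$ removed. The weights $c_{au}\hat\tau_{ab}$ are polynomial. So Proposition~\ref{prop:set} shows that $|Y|=O(k\ell)$, except with negligible probability, under the reweighted law as well.

Finally, suppose that $f_a$ is known only to absolute error $\gamma$, and replace its negative values by $0$. A step from $z$ then has error $O(\gamma/f_a(z))$ in total variation. The probability of any history ending at $z$ carries the factor $f_a(z)$. The total error is therefore $\gamma$ times a polynomial.
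\end{proof}

The next lemma is a case of the domain sparsification theorem of Anari, Liu and Vuong \cite{alv}. We include a proof along their lines, because we need that it inspects only random edges.

\begin{lemma}\label{lem:forest}
Suppose that a network has $m_0$ edges and that $c_eR_e\le\Theta/m_0$ for all of them. Given access to uniformly random edges and their conductances, its random forest can be sampled in time $\tO(\Theta)$, with negligible error in total variation.
\end{lemma}
\begin{proof}
A forest has $n=|U|\le\Theta$ edges. Let $m_1=\lceil C\ell\Theta\rceil$ with $C$ large. We may assume that $m_1<m_0$, since otherwise we can collect all of the edges. One step of our Markov chain adds $m_1-n$ uniformly random edges to the current forest $\cF$. It then draws a random forest of this subnetwork by (T5). The desired law $\pi$ is stationary.

Order the edges at random. Let $A_j$ consist of $\cF$ and the first $j-n$ other edges, so that $A_j$ contains a uniformly random set of $j-n$ edges. We compare that set with an independent sample and apply the matrix Chernoff bound. For $j\ge m_1$, and except with negligible probability, this set spans the network and every edge marginal of the random forest of $A_j$ is at most $\epsilon_j=4\Theta/j$. This holds whatever the law of $\cF$ is. We start the chain from a maximum weight forest in such a random set. Its weight is at least $m_0^{-n}$ times the determinant for that set, so the spectral bound makes $\log(1/\pi(\cF))$ polynomial. The same bound then holds for the logarithm of the density at every later step.

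Let $\cF$ have the law $\varrho$. Write $\varrho^j$ and $\pi^j$ for $\varrho$ and $\pi$ conditioned on $\cF\subset A_j$, and put $D_j=\mathbb E\,\mathrm{KL}(\varrho^j\,\|\,\pi^j)$. Passing from $A_j$ to $A_{j-1}$ deletes a uniform edge outside $\cF$. With $\phi(x,y)=x\log(x/y)-x+y$, the chain rule for relative entropy gives
\[
D_j-D_{j-1}=\frac1{j-n}\,\mathbb E\sum_{e\in A_j}\phi(1-\varrho^j_e,\,1-\pi^j_e).
\]

For $x\in[0,1]$ and $0<y\le\epsilon\le e^{-4}$, we claim that
\[
\phi(1-x,1-y)\le2(x-y)^2\lesssim\phi(x,y)/\log(1/\epsilon).
\]
The first inequality follows from $\log t\le t-1$. For the second, if $x\le\sqrt\epsilon$ then $\phi(x,y)\ge(x-y)^2/(2\sqrt\epsilon)$. If $x>\sqrt\epsilon$, then $\phi(x,y)\ge\frac14x\log(1/\epsilon)$.

By (T5), $\sum_e\phi(\varrho^j_e,\pi^j_e)\le\mathrm{KL}(\varrho^j\,\|\,\pi^j)$. On the exceptional event we use only the chain rule and the polynomial bound on the logarithm of the density, and its contribution is negligible. Up to negligible terms, therefore,
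\[
D_{j-1}\ge\Big(1-\frac{C'}{j\log(j/4\Theta)}\Big)D_j .
\]
The sum of these fractions over $m_1<j\le m_0$ is $O(\log\ell)$. Hence $D_{m_1}\ge\ell^{-O(1)}D_{m_0}$, where $D_{m_0}=\mathrm{KL}(\varrho\,\|\,\pi)$.

By the data processing inequality, the relative entropy after one step is at most $D_{m_0}-D_{m_1}$. So $\ell^{O(1)}$ steps make it negligible, and Pinsker's inequality completes the proof.
\end{proof}

\end{document}
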